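\documentclass[letterpaper]{article}

\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\E}{E}

\title{Local Computation: The Lower Bound by Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  How well can a network approximate a minimum vertex cover if each
  node sees only $k$ hops far? Kuhn, Moscibroda, and Wattenhofer showed
  that on some graphs with $n$ nodes and maximum degree $\Delta$, every
  $k$-round algorithm in the LOCAL model, randomized or not, has
  approximation ratio $\Omega(\Delta^{1/(k+1)}/k)$ and
  $\Omega(n^{(1-o(1))/(4k^2)}/k)$. We give a short and self-contained
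  proof of this theorem. In place of their cluster tree we use one
  operation, which applies to any graph: take many copies, and add a
  few nodes to make the degrees in the copies equal. On the universal
  cover, this operation hides the differences between nodes for one
  more round. Applying it $k$ times to a star and passing to a lift of
  large girth gives the hard instance. Starting from another tree gives
  the corresponding bound for maximum matching.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}

A node of a large network rarely knows much about the network. It can
talk to its neighbors, and with time it can learn about their
neighbors, but it usually has to act long before it has seen
everything. Lower bounds on local computation tell us what this costs.

Consider the task of choosing few nodes so that every edge has a chosen
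endpoint. In a star, the center alone is the best choice. Nodes that
know nothing about their surroundings cannot find this solution, since
the center does not know that it is the center. Of course, one round of
communication reveals the degrees and settles the matter. Can a star be
placed in a larger network so that its nodes remain confused for two
rounds, or for $k$ rounds? And can this be done with so few additional
nodes that the confusion still matters?

The lower bound of Kuhn, Moscibroda, and Wattenhofer
(KMW)~\cite{kmw04,kmw16} rests on a positive answer to these questions.
Its known proofs first describe the whole network and then compare what
two nodes see in it, and the comparison is delicate. In this paper we
show that it is enough to gain a single round, provided that we can do
so for an arbitrary graph. Gaining a single round turns out to be easy.

\subsection{Model and Notation}\label{sec:model}

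\textbf{Local Computations: }We use the LOCAL model~\cite{linial92} in
the form given in~\cite{kmw16}. The network is a finite simple graph
$G$ with $n$ nodes and maximum degree $\Delta$. The \emph{view}
$\T_{v,k}$ of a node $v$ is the subgraph formed by all walks of length
at most $k$ that start at $v$, with $v$ marked as its root. Nodes carry
distinct identifiers from any fixed set of size $n$, for instance
$\{1,\dots,n\}$, and independent random strings. In a \emph{$k$-round
algorithm}, the output of $v$ is a function of $\T_{v,k}$ and of the
identifiers and random strings in it. This function is the same for all
nodes, but it may be tailored to the unlabeled graph $G$.

\medskip\noindent
\textbf{Notation: }We write $[N]=\{1,\dots,N\}$ and use $\cong$ for
isomorphism of rooted graphs. The \emph{girth} of a graph is the length
of its shortest cycle. Logarithms are to base $2$.

\subsection{Problem Definitions}\label{sec:problems}

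\begin{itemize}
\item \textbf{Minimum Vertex Cover (MVC):} Each node $v$ outputs
  $x_v\in\{0,1\}$, subject to $x_u+x_v\ge1$ for every edge $uv$. The
  goal is to minimize $\sum_v x_v$.
\item \textbf{Maximum Matching (MaxM):} Each edge $e$ receives a value
  $y_e\in\{0,1\}$, and the values at any node sum to at most $1$. The
  goal is to maximize $\sum_e y_e$. We let $y_e$ depend on the labeled
  views of both endpoints of $e$.
\end{itemize}
The \emph{fractional} versions allow all values in $[0,1]$. Algorithms
must always return a feasible solution. The \emph{approximation ratio}
of an algorithm on $G$ is the factor between its expected objective
value and the optimum, for the worst assignment of identifiers.

\subsection{Contributions}

We give a new proof of the main theorem of~\cite{kmw16}. For every
$k\ge1$, we construct arbitrarily large bipartite graphs on which every
$k$-round algorithm for MVC has approximation ratio at least
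\[
  \frac{\Delta^{1/(k+1)}}{4(k+1)}
  \qquad\text{and}\qquad
  \frac{n^{1/(4k^2)}}{8(k+1)}
\]
(Theorem~\ref{thm:mvc}). These are the bounds stated in~\cite{kmw16},
with explicit constants and without the $o(1)$ term. As there, they
cover randomized algorithms, fractional solutions, identifiers
$1,\dots,n$, and nodes that know the topology in advance. It follows
that constant and polylogarithmic ratios need
$\Omega(\sqrt{\log n/\log\log n})$ and
$\Omega(\log\Delta/\log\log\Delta)$ rounds
(Theorem~\ref{thm:rounds}). The same lemmas give the trade-off for MaxM
(Theorem~\ref{thm:matching}).

The contribution is the proof. Its main step, the equality of views, is
reduced to Lemma~\ref{lem:round}, which concerns one operation on an
arbitrary graph and needs neither induction nor a case analysis. No
step relies on an outside result.

%=====================================================================
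\section{Related Work}\label{sec:relwork}

\textbf{Proofs of the KMW Bound: }The proof in~\cite{kmw04,kmw16}
describes the hard graph by a \emph{cluster tree} with labeled arcs,
and compares views through a system of derivation rules. The simplest
earlier proof that we know is due to Coupette and Lenzen~\cite{cl21}.
They keep the cluster tree and build the isomorphism of views by a
coupled depth-first search. Its correctness follows from an invariant
that records when each cluster was created and by which label it was
entered. Both~\cite{kmw16} and~\cite{cl21} obtain large girth from
three ingredients: regular supergraphs, regular graphs of large girth,
and common lifts.

We follow the overall plan of these papers. From them we take the idea
of making adjacent nodes look alike, the use of lifts (which they
credit to G\"o\"os), and the final argument with random identifiers.
The growth rules of the cluster tree also already equalize degrees with
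the help of a smaller set of new nodes; see~\cite[Section~1.1]{cl21}.
What we add is a way to do this on any graph, with a single kind of new
node, together with a proof that each such step gains a round. Clusters,
labels, and the invariant are then no longer needed.

\medskip\noindent
\textbf{Tools: }Covering maps and universal covers were brought into
distributed computing by Angluin~\cite{angluin80}. Our
Lemma~\ref{lem:girth} is an extremal argument in the style of Erd\H{o}s
and Sachs~\cite{es63}, and we claim no novelty for it;
Hoory~\cite{hoory24} proves bounds of this type for lifts. Small sets
of auxiliary nodes that mislead an algorithm also appear in lower
bounds for sublinear-time algorithms~\cite{pr07,brr23}.

\medskip\noindent
\textbf{Other Bounds: }For constant ratios, the round bound for MVC in
terms of $\Delta$ is tight~\cite{bcs17}. In terms of $n$,
Davies-Peck~\cite{davies26} gives a randomized
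$(2+\varepsilon)$-approximation in $O(\log n/\log^2\log n)$ rounds.
Lower bounds stronger than KMW are now known for maximal
matching~\cite{ks25,bcdo25,bdo26} and for maximal independent
set~\cite{ks26}. They use round elimination, and they do not apply to
the approximation of MVC.

%=====================================================================
\section{Local Computation: Lower Bound}\label{sec:lower}

Throughout, $k\ge1$ and $\delta\ge k+1$ are integers.

\medskip\noindent
\textbf{Proof Outline: }We construct a graph $G_k$ in which disjoint
stars with $\delta$ leaves contain all but an $O(k/\delta)$ fraction of
the nodes, and in which all nodes of these stars have the same view. An
algorithm cannot tell leaves from centers and so selects half of the
leaves, although a cover needs none of them.
Section~\ref{sec:padding} defines the padding step, and
Section~\ref{sec:graph} obtains $G_k$ from $k$ such steps and a lift.
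Section~\ref{sec:views} shows that each step gains a round.
Section~\ref{sec:analysis} computes the approximation ratio.

\subsection{The Padding Step}\label{sec:padding}

\begin{definition}\label{def:pad}
  Let $F$ be a graph, possibly infinite, whose degrees are at most $D$.
  The \emph{padding} $F^+$ with parameter $D$ consists of $\delta D$
  disjoint copies of $F$ and, for each node $v$ of $F$, of $D-\deg(v)$
  new nodes called the \emph{hubs} of $v$. Each hub of $v$ is joined to
  all $\delta D$ copies of $v$.
\end{definition}

We write $(v,i)$ for the $i$th copy of $v$. The purpose of the
definition is that $F^+$ has only two degrees:
\begin{equation}\label{eq:degrees}
  \text{every copy of a node has degree $D$, and every hub has degree
  $\delta D$.}
\end{equation}
Moreover, hubs are rare. A node of $F$ has $\delta D$ copies and at
most $D$ hubs, so padding multiplies the number of nodes by at most
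$\delta D(1+1/\delta)$. If $F$ is bipartite, then so is $F^+$: put the
hubs of $v$ on the side opposite to $v$.

\begin{example}
  Pad the star with $\delta$ leaves, using $D=\delta$. The result
  contains $\delta^2$ stars, whose $\delta^3$ leaves now have degree
  $\delta$, just like the centers. The price is $\delta(\delta-1)$ hubs
  of degree $\delta^2$. A second round would expose the leaves, because
  their neighbors include nodes of high degree. We prevent this by
  padding again.
\end{example}

\subsection{The Lower-Bound Graph}\label{sec:graph}

An \emph{$N$-lift} of a graph $F$ replaces each node $v$ by the
\emph{fiber} $\{v\}\times[N]$, and each edge $uv$ by a perfect matching
between the fibers of $u$ and $v$. Lifting preserves degrees and
bipartiteness, and an $N$-lift of a tree consists of $N$ disjoint
copies of that tree. We use a lift to remove short cycles.

\begin{lemma}\label{lem:girth}
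  Let $F$ be a finite graph of maximum degree $\Delta\ge2$, and let
  $N=4\Delta^{2k-1}$. Then some $N$-lift of $F$ has no cycle of length
  at most $2k$.
\end{lemma}
\begin{proof}
  Choose an $N$-lift $H$ whose girth $g$ is as large as possible and,
  subject to this, which has the fewest cycles of length $g$. Suppose
  that $g\le2k$, and let $xy$ be an edge on a cycle of length $g$. At
  most $2(1+\Delta+\dots+\Delta^{2k-1})<N$ nodes are within distance
  $2k-1$ of $\{x,y\}$. The matching that contains $xy$ has $N$ edges,
  so it has an edge $x'y'$ at distance at least $2k\ge g$ from
  $\{x,y\}$. Name its ends so that $x'$ lies in the fiber of $x$.
  Replacing $xy$ and $x'y'$ by $xy'$ and $x'y$ gives another $N$-lift
  and destroys a cycle of length $g$.

  Consider a cycle that uses a new edge. Deleting its new edges leaves
  one or two paths of $H$ that avoid $xy$ and $x'y'$. If one of them
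  joins $\{x,y\}$ to $\{x',y'\}$, it has length at least $g$. Otherwise
  there are two paths, and one of them joins $x$ to $y$. This path
  forms a cycle of $H$ with $xy$, so it has length at least $g-1$.
  Counting the new edges, our cycle is longer than $g$ in both cases.
  This contradicts the choice of $H$.
\end{proof}

\begin{definition}\label{def:G}
  Let $F_0$, the \emph{seed}, be a finite tree of maximum degree
  $\delta$. For $j=1,\dots,k$, let $F_j$ be the padding of $F_{j-1}$
  with parameter $D=\delta^j$. If $k\ge2$, let $G_k$ be the lift of
  $F_k$ given by Lemma~\ref{lem:girth}. If $k=1$, let $G_k=F_k$.

  All nodes of $F_0$ are \emph{core} nodes. The core nodes of $F_j$ are
  the copies of the core nodes of $F_{j-1}$, and those of $G_k$ are the
  nodes in the fibers of the core nodes of $F_k$.
\end{definition}

The parameters in this definition are admissible, because $F_j$ has
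maximum degree exactly $\delta^{j+1}$ and is not regular. Indeed, this
holds for the tree $F_0$. If it holds for $F_{j-1}$, then $F_j$ has at
least one hub, and the claim follows from~\eqref{eq:degrees}.

\begin{lemma}\label{lem:size}
  The graph $G_k$ is bipartite, has girth at least $2k+2$, and has
  maximum degree $\Delta=\delta^{k+1}$. Its core nodes induce $m$
  disjoint copies of $F_0$, where
  \[
    m\le4\delta^{4k^2-1}
    \qquad\text{and}\qquad
    n\le m\,|V(F_0)|\,(1+1/\delta)^k .
  \]
\end{lemma}
\begin{proof}
  Padding and lifting keep the graph bipartite. It has no cycle of
  length at most $2k$, by Lemma~\ref{lem:girth} or trivially for $k=1$,
  so its girth is at least $2k+2$. The maximum degree is that of $F_k$.

  Step $j$ multiplies the number of copies of the seed by
  $\delta^{j+1}$ and the number of nodes by at most
  $\delta^{j+1}(1+1/\delta)$. The lift multiplies both by $N$. This
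  gives the bound on $n$. For $k=1$ we have $m=\delta^2$. For $k\ge2$,
  \[
    m\ =\ \delta^{k(k+3)/2}\cdot4\delta^{(k+1)(2k-1)}
     \ =\ 4\delta^{5k(k+1)/2-1}\ \le\ 4\delta^{4k^2-1}. \qedhere
  \]
\end{proof}

\subsection{Equality of Views}\label{sec:views}

A walk is \emph{non-backtracking} if it never returns along the edge it
has just used. The \emph{unfolding} $U(F,v)$, also known as the
universal cover, is the rooted tree whose nodes are the
non-backtracking walks from $v$ in $F$. The parent of a walk is
obtained by deleting its last step. Let $U_r(F,v)$ be the subtree of
walks of length at most $r$.

A map $\varphi$ from the nodes of a graph $H$ to the nodes of $F$ is a
\emph{covering map} if it sends the neighbors of each node $x$
bijectively to the neighbors of $\varphi(x)$. Two examples are the
projection of a lift onto $F$, and the map $U(F,v)\to F$ that sends a
walk to its last node. We need two standard facts.
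\begin{enumerate}
\item[(a)] If $\varphi:H\to F$ is a covering map, then
  $U(H,x)\cong U(F,\varphi(x))$. This is because each walk from
  $\varphi(x)$ is the image of exactly one walk from $x$, and one of
  the two backtracks if and only if the other does.
\item[(b)] If $G$ has girth greater than $2k$, then
  $\T_{v,k}\cong U_k(G,v)$. This is because two distinct
  non-backtracking walks from $v$ to the same node contain a cycle in
  their union, so they cannot both have length at most $k$.
\end{enumerate}

The next lemma is the heart of the proof. To build $r$ levels of the
unfolding of $F^+$, we need only $r$ levels of the unfolding of $F$. One
more level then comes for free, since all degrees in $F^+$ are known in
advance.

\begin{lemma}\label{lem:round}
  Let $F^+$ be a padding of $F$ and let $r\ge0$. If
  $U_r(F,u)\cong U_r(F,v)$, then
  $U_{r+1}(F^+,u')\cong U_{r+1}(F^+,v')$ for all copies $u'$ of $u$ and
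  $v'$ of $v$.
\end{lemma}
\begin{proof}
  We show how to construct $U_{r+1}(F^+,v')$, up to isomorphism, from
  $U_r(F,v)$, $D$, and $\delta$ alone. By the symmetry between the
  copies, we may assume that $v'=(v,1)$.

  Let $T=U(F,v)$, with root $o$ and covering map $\varphi:T\to F$, and
  pad $T$ with the same parameter $D$. Since $\varphi$ preserves
  degrees, $x$ and $\varphi(x)$ have the same number of hubs. Send the
  $i$th copy of $x$ to the $i$th copy of $\varphi(x)$, and the $j$th
  hub of $x$ to the $j$th hub of $\varphi(x)$. This is a covering map
  $T^+\to F^+$. By~(a), it suffices to construct $U_{r+1}(T^+,(o,1))$.

  Each edge of $T^+$ joins copies of adjacent nodes of $T$, or a copy
  and a hub of the same node. Hence a walk of length at most $r$ from
  $(o,1)$ visits only
  \begin{center}
    copies of nodes of depth at most $r$, \ and \
    hubs of nodes of depth less than $r$.
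  \end{center}
  The subgraph of $T^+$ on these copies and hubs can be built from
  $U_r(F,v)$. Indeed, $U_r(F,v)$ is the part of $T$ of depth at most
  $r$, and it shows the degree, and thus the number of hubs, of each
  node of depth less than $r$.

  We can therefore construct $U_r(T^+,(o,1))$, and we know for each of
  its walks whether it ends in a copy or in a hub.
  By~\eqref{eq:degrees}, the walk has degree $D$ or $\delta D$ in the
  full unfolding, respectively. This gives the number of children of
  each walk of length $r$, and so determines $U_{r+1}(T^+,(o,1))$.
\end{proof}

\begin{theorem}\label{thm:views}
  Any two core nodes $u$ and $v$ of $G_k$ satisfy
  $\T_{u,k}\cong\T_{v,k}$.
\end{theorem}
\begin{proof}
  The tree $U_0(F_0,v)$ is a single node for every $v$. Applying
  Lemma~\ref{lem:round} $k$ times shows that $U_k(F_k,v)$ is the same
  for all core nodes $v$ of $F_k$. By~(a), the same holds in $G_k$,
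  and by~(b), these trees are the views.
\end{proof}

\subsection{Analysis}\label{sec:analysis}

We now take the star with $\delta$ leaves as the seed. Let $L$ be the
set of leaves of the $m$ stars in the core of $G_k$, so that
$|L|=m\delta$.

\begin{lemma}\label{lem:half}
  For every $k$-round algorithm for (fractional) MVC on $G_k$, there is
  an assignment of identifiers for which $\E[\sum_v x_v]\ge|L|/2$.
\end{lemma}
\begin{proof}
  Assign the identifiers by a uniformly random bijection. Let $v\in L$,
  and let $u$ be the center of its star. The views of $u$ and $v$ are
  isomorphic by Theorem~\ref{thm:views}. Each of them receives a
  uniformly random injective labeling and independent random strings.
  So $x_u$ and $x_v$ have the same distribution, and $x_u+x_v\ge1$
  gives $\E[x_v]\ge1/2$. Summing over $L$ proves the bound on average
  over all assignments, and hence for one of them.
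\end{proof}

\begin{theorem}\label{thm:mvc}
  For all integers $k\ge1$ and $\delta\ge k+1$, there is a bipartite
  graph with maximum degree $\Delta=\delta^{k+1}$ and
  $n\le12\delta^{4k^2}$ nodes on which every, possibly randomized,
  $k$-round algorithm for (fractional) MVC has approximation ratio at
  least
  \[
    \frac{\delta}{4(k+1)}\ =\ \frac{\Delta^{1/(k+1)}}{4(k+1)}
    \ \ge\ \frac{n^{1/(4k^2)}}{8(k+1)} .
  \]
\end{theorem}
\begin{proof}
  The seed has $\delta(1+1/\delta)$ nodes. Lemma~\ref{lem:size} and the
  inequality $e^t\le1+2t$ for $0\le t\le1$ give
  \[
    n\ \le\ |L|\,(1+1/\delta)^{k+1}\ \le\
    |L|\left(1+\frac{2(k+1)}{\delta}\right).
  \]
  In particular $n\le3m\delta\le12\delta^{4k^2}$, which implies
  $\delta\ge n^{1/(4k^2)}/2$. As $L$ is an independent set, the other
  nodes form a vertex cover, of size at most $2(k+1)|L|/\delta$.
  Comparing this with Lemma~\ref{lem:half} gives the ratio.
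\end{proof}

\begin{theorem}\label{thm:rounds}
  For every fixed integer $c\ge1$, there is an infinite family of
  graphs on which every, possibly randomized, algorithm for
  (fractional) MVC with approximation ratio at most $\log^c n$ needs
  \[
    \Omega\bigl(\sqrt{\log n/\log\log n}\bigr)
    \qquad\text{and}\qquad
    \Omega(\log\Delta/\log\log\Delta)
  \]
  rounds. In particular, this holds for constant ratios and for ratio
  $\log^c\Delta$.
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{thm:mvc} with $k$ large and $\delta=k^{3c+2}$.
  Then $\log n=O(k^2\log k)$ and $\log\Delta=O(k\log k)$. In $k$ rounds
  the ratio is at least $k^{3c+1}/8$, which exceeds $\log^c n$ for
  large $k$. So more than $k$ rounds are needed. Finally,
  $k\le\log\Delta\le\log n$, and therefore
  $\log n=O(k^2\log\log n)$ and $\log\Delta=O(k\log\log\Delta)$.
\end{proof}

%=====================================================================
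\section{Lower Bounds for Related Problems}\label{sec:related}

In~\cite[Section~4]{kmw16}, the round bounds for dominating set,
maximal matching, and maximal independent set are derived from the
hardness of MVC. Those reductions do not depend on the structure of the
hard graph, and we do not repeat them. The bound for MaxM is different,
since its proof returns to the cluster tree and modifies it. Here we
only have to change the seed.

Define the view of an edge $uv$ as the union of $\T_{u,k}$ and
$\T_{v,k}$, with the edge $uv$ marked. A \emph{core edge} joins two
core nodes. The following cancellation argument is adapted
from~\cite[Section~4.2]{kmw16}.

\begin{lemma}\label{lem:edges}
  For any seed, all core edges of $G_k$ have isomorphic views.
\end{lemma}
\begin{proof}
  For adjacent core nodes $u$ and $v$, let $A_r(u,v)$ be the subtree of
  $U_r(G_k,u)$ formed by the walks that do not begin with a step to
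  $v$. Then $A_0(u,v)$ is a single node. For $r\ge1$, we obtain
  $A_r(u,v)$ from $U_r(G_k,u)$ by deleting one branch at the root, and
  this branch is isomorphic to $A_{r-1}(v,u)$. Deleting isomorphic
  branches from isomorphic trees leaves isomorphic trees. So, by
  Theorem~\ref{thm:views} and induction on $r\le k$, the tree
  $A_r(u,v)$ is the same for all ordered pairs of adjacent core nodes.
  As the girth is at least $2k+2$, the view of $uv$ consists of
  disjoint copies of $A_k(u,v)$ and $A_k(v,u)$ whose roots are joined
  by the marked edge.
\end{proof}

\begin{theorem}\label{thm:matching}
  For all integers $k\ge1$ and $\delta\ge k+1$, there is a bipartite
  graph with maximum degree $\Delta=\delta^{k+1}$ and
  $n\le30\delta^{4k^2}$ nodes on which every, possibly randomized,
  $k$-round algorithm for (fractional) MaxM has approximation ratio at
  least $\delta/(7k)$. This is $\Omega(\Delta^{1/(k+1)}/k)$ and
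  $\Omega(n^{1/(4k^2)}/k)$.
\end{theorem}
\begin{proof}
  Let the seed be a star with $\delta$ leaves in which every edge is
  subdivided once. It has $2\delta+1\le5\delta/2$ nodes, $2\delta$
  edges, and a matching of size $\delta$. Thus the optimum on $G_k$ is
  at least $m\delta$. By Lemma~\ref{lem:size} and
  $(1+1/\delta)^k\le1+2k/\delta$, at most $5km$ nodes lie outside the
  core, and $n\le3(2\delta+1)m\le30\delta^{4k^2}$.

  Assign the identifiers uniformly at random. By Lemma~\ref{lem:edges},
  $\E[y_e]$ is the same for all core edges $e$. Since $\delta$ of them
  meet at the center of a copy of the seed, this value is at most
  $1/\delta$. The $2m\delta$ core edges therefore contribute at most
  $2m$ in expectation. Every other edge has an endpoint outside the
  core, so these edges contribute at most $5km$. Hence the expected
  total is at most $7km$ for some assignment of identifiers.
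\end{proof}

The calculation in the proof of Theorem~\ref{thm:rounds} now gives the
same round bounds for MaxM.

%=====================================================================
\section{Conclusions \& Future Work}\label{sec:conclusion}

\textbf{Lower Bounds: }Each term of the KMW trade-off has a visible
source in the construction. A padding step gains one round and
multiplies the maximum degree by $\delta$, which explains
$\Delta^{1/(k+1)}$. It enlarges the graph by at most a $1/\delta$
fraction of hubs, and $k$ steps explain the division by $k$. Finally,
the copies and the lift cost a factor $\Delta^{O(k)}=\delta^{O(k^2)}$
in size, which explains the square root in the bound in terms of $n$.
We have not tried to optimize the constant in this last exponent.

\medskip\noindent
\textbf{Future Work: }Our proof does not narrow the gap between the
known lower and upper bounds for MVC as a function of $n$. As observed
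in~\cite{kmw16}, this seems to require views that contain cycles. It
would be interesting to find a padding step that gains a round on the
views themselves, and not only on their unfoldings, while keeping the
graph much smaller. It would also be interesting to see whether padding
simplifies the later results that build on the cluster tree, such
as~\cite{bgko22,abgs25}.

%=====================================================================
\end{document}
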